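# Second-Order Reward Estimation and the Minimax Regret of Arm-Set-Dependent Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank matrix bandits with operator-norm-bounded arms, where the nonzero singular values of the reward matrix are bounded below. For constant rank and conditioning, Jang, Zhang and Jun (2024) proved regret $\tilde O(d^{1/4}B_{\min}^{1/2}\sqrt T)$, where $B_{\min}$ is the value of their experimental design problem. We give a polynomial-time algorithm with regret $\tilde O(\min\{B_{\min}^{2/5},d\}\sqrt T)$ on every arm set of polynomial size. We also prove a lower bound that matches it up to logarithms and a factor $e^{O(\sqrt{\log d})}$, including the dependence on rank and conditioning. For arm sets of arbitrary size, we replace the factor $d^{1/4}$ by $(rd)^{1/8}$, and we remove it for isotropic designs. The algorithms use independent pilot estimates to correct the second-order error of an estimated subspace. The lower bound hides the best arm among the induced matchings of a Ruzsa–Szemerédi graph.

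## 1 Introduction and related work

The reward for pairing two objects, such as a user and a product, can often be described by a matrix of small rank. In the low-rank bandit problem, a learner repeatedly picks $A_t$ from a known set $\mathcal A\subset\mathbb R^{d_1\times d_2}$ and observes a noisy value of $\langle A_t,\Theta^*\rangle$, where $\Theta^*$ has rank at most $r$. Let $d=\max(d_1,d_2)$, let $K=|\mathcal A|$, and let $\sigma$ be the noise level. We make three assumptions.

**Assumption 1.** $\|A\|_{\rm op}\le1$ for all $A\in\mathcal A$.

**Assumption 2.** $|\langle A,\Theta^*\rangle|\le R$ for all $A\in\mathcal A$. If $\|\Theta^*\|_*\le S_*$, this holds with $R=S_*$.

**Assumption 3.** Every nonzero singular value of $\Theta^*$ is at least $\lambda$.

The standard approach, due to Jun et al. (2019), estimates the singular subspaces and then runs a linear bandit algorithm that concentrates on $O(rd)$ directions. Lu et al. (2021) and Kang et al. (2022) extended it to matrix-valued arms. Jang et al. (2024) introduced the estimator LowPopArt and a design constant $B_{\min}(\mathcal A)\ge d^2$. Their algorithm LPA-ESTR has regret
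$$\tilde O\big(\sigma d^{1/4}\sqrt{B_{\min}T}\,S_*/\lambda\big).\tag{1}$$
They asked for a lower bound that reflects the geometry of the arm set.

To our knowledge, (1) remains the best $\sqrt T$ bound in terms of $B_{\min}$. Jedra et al. (2024) obtain sharper bounds in a contextual model with one-hot arms and an incoherent matrix. Lee et al. (2026) extend LowPopArt to generalized linear models, with the same rate for the linear link. Other recent work treats heavy tails, several objectives and unknown links (Kang et al., 2024; Xue et al., 2026; Liu et al., 2026).

When $K$ is polynomial in $d$, however, (1) is worse than the $\tilde O(\sigma d\sqrt T)$ regret of phased elimination, which ignores the rank (Lattimore and Szepesvári, 2020, Chapter 22). This raises a question:

> *What is the correct dependence of the regret on $B_{\min}$, and does low rank help when there are polynomially many arms?*

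For a design value $B$, define
$$\Lambda=\frac{RB}{\lambda},\qquad \Psi=\min\Big\{(r\Lambda)^{2/5},\ \big(\sqrt{rd}\,\Lambda\big)^{1/3},\ d\Big\}.\tag{2}$$
Our contributions are as follows.

**First,** we give two estimators of the rewards of any subset of arms (Section 3). Their errors decay as $1/n$, rather than $1/\sqrt n$, in the number $n$ of samples from the exploratory design.

**Second,** we obtain regret $\tilde O(\sigma(\sqrt{rd}+\Psi)\sqrt T)$ with $B=B_{\min}$, up to powers of $\log K$ and terms of lower order in $T$ (Theorem 4.1). We also improve (1) with no dependence on $K$ (Theorem 4.2).

**Finally,** we show that regret $\sigma\Psi\sqrt T\,e^{-O(\sqrt{\log d})}$ is unavoidable on an arm set with at most $3d^2$ arms (Theorem 5.1).

| | Regret$/(\sigma\sqrt T)$ | If $r,\,S_*/\lambda=O(1)$ and $B_{\min}\asymp d^2$ | Limitation |
|---|---|---|---|
| LowLOC (Lu et al.) | $\sqrt{rd^3}$ | $d^{3/2}$ | exponential time |
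| LPA-ESTR (Jang et al.) | $d^{1/4}\sqrt{B_{\min}}\,S_*/\lambda$ | $d^{5/4}$ | |
| Phased elimination | $d$ | $d$ | $K={\rm poly}(d)$ |
| **Theorem 4.1** | $\sqrt{rd}+\Psi$ | $d^{4/5}$ | $K={\rm poly}(d)$ |
| **Theorem 4.2** | $rd+(rd)^{1/8}\sqrt{r\Lambda}$ | $d^{9/8}$ ($d$ if isotropic) | |
| **Theorem 5.1** (lower bound) | $\Psi\, d^{-o(1)}$ | $d^{4/5-o(1)}$ | |

*Table 1. Leading terms, with logarithms omitted.*

## 2 Preliminaries

**Basic notations.** We identify matrices with their vectorizations when forming covariances. We write $\langle A,H\rangle={\rm tr}(A^\top H)$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides powers of logarithms of $d,T,1/\delta,B$ and of the ratios between $\sigma,\lambda,R$. It hides powers of $\log K$ only where we say so.

A random matrix $X$ is *subgaussian with proxy* $\Sigma$ if $\mathbb Ee^{\langle H,X\rangle}\le e^{\langle H,\Sigma H\rangle/2}$ for all $H$.

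**Low-rank bandits.** The set $\mathcal A$ is compact and spans $\mathbb R^{d_1\times d_2}$. Let $f(A)=\langle A,\Theta^*\rangle$. The learner knows $r,R,\lambda,\sigma,T$ and observes $y_t=f(A_t)+\eta_t$, where the $\eta_t$ are independent, centered and $\sigma$-subgaussian. The regret is ${\rm Reg}(T)=\sum_{t\le T}(\max_{\mathcal A}f-f(A_t))$.

**Experimental design.** For a distribution $\pi$ on $\mathcal A$, let $Q(\pi)=\mathbb E_\pi[{\rm vec}(A){\rm vec}(A)^\top]$. With ${\rm vec}(G)\sim N(0,Q^{-1})$, the criterion of Jang et al. (2024) is
$$B(Q)=\max\{\|\mathbb EGG^\top\|_{\rm op},\|\mathbb EG^\top G\|_{\rm op}\},\qquad B_{\min}=\min_\pi B(Q(\pi)).$$
They show that the minimization is a convex problem and that $d^2\le B(Q)\le d/\lambda_{\min}(Q)$. As a function of $Q^{-1}$, the criterion is monotone and subadditive. Also, ${\rm tr}\,Q^{-1}\le dB(Q)$. By Carathéodory's theorem, designs can be taken to have finite support.

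We use two tools for selecting arms.

**Lemma 2.1** (Allen-Zhu et al., 2021, Section 2, with $\varepsilon=1/6$). *Given a finitely supported $\pi$ and $m\ge180d^2$, one can compute in polynomial time arms $A_1,\dots,A_m$ in its support with $\sum_s{\rm vec}(A_s){\rm vec}(A_s)^\top\succeq\frac m2Q(\pi)$.*

We call this *rounding*. The second tool is a form of the elliptical potential argument (Abbasi-Yadkori et al., 2011).

**Lemma 2.2.** *Let each arm have a feature $\phi=(\phi_1,\phi_2)$, where $\phi_1$ lies in a $p$-dimensional space, $\|\phi_1\|\le a$ and $\|\phi_2\|\le b$. A greedy procedure finds $N=O(p\log(2+a/b))$ arms $A_s$ and weights $w(A)\in\mathbb R^N$ such that, for every arm $A$,*
$$\Big\|\phi(A)-\sum_sw_s(A)\phi(A_s)\Big\|^2+4b^2\|w(A)\|^2\le4b^2.$$

Proofs for Sections 2 and 3 are in Appendix A.

## 3 RAV and RAC: second-order reward estimators

Fix a design $\pi$, and write $Q=Q(\pi)$ and $B=B(Q)$. Let $\iota=C\log(2dKT/\delta)$ for Algorithm 1 and $\iota=C\log(2dT/\delta)$ for Algorithm 2. Fix
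$$n\ge\max\{180d^2,\ 400\iota\sigma^2B/\lambda^2\},$$
and define the first-, second- and third-order error scales
$$\gamma=2\sigma\sqrt{B\iota/n}\le\lambda/10,\qquad\beta=r\gamma^2/\lambda,\qquad\rho=\sqrt{rd}\,\gamma^3/\lambda^2.$$

**Pilots.** A *pilot* is the ordinary least squares estimate $Y$ of $\Theta^*$ from $n$ fresh pulls of the rounded design $\pi$.

**Lemma 3.1.** *Given the past, $Y-\Theta^*$ is subgaussian with proxy $\Sigma=2\sigma^2Q^{-1}/n$. With probability at least $1-2de^{-\iota}$, $\|Y-\Theta^*\|_{\rm op}\le\gamma$.*

**Warm-up.** Draw one pilot $Y^0$. Let $U,V$ contain its singular vectors with singular values above $\lambda/2$, and let $M=(U^\top Y^0V)^{-1}$. These stay fixed. By Weyl's inequality, $U$ and $V$ have ${\rm rank}(\Theta^*)$ columns on the event of Lemma 3.1. We disregard the trivial case $\Theta^*=0$. With $M_*=(U^\top\Theta^*V)^{-1}$, the same inequality gives
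$$\|M\|_{\rm op}\le2/\lambda,\qquad\|M-M_*\|_{\rm op}\le2\gamma/\lambda^2.$$

A *pair* is $(\hat L,\hat N)=(YV,U^\top Y')$ for two fresh pilots $Y,Y'$. Its errors $X=\hat L-\Theta^*V$ and $Z=\hat N-U^\top\Theta^*$ are independent given the past. The classical skeleton identity $\Theta^*=(\Theta^*V)M_*(U^\top\Theta^*)$ gives
$$\Theta^*=H+XMZ+\Xi,\qquad H\in\mathcal T:=\{\hat LC_1+C_2\hat N\},\qquad \Xi=X(M_*-M)Z.\tag{3}$$
Here $C_1,C_2$ range over all matrices of compatible size, so $\mathcal T$ is a known subspace of dimension at most $2rd$. On the event of Lemma 3.1, we have $\|X\|,\|Z\|\le\sqrt r\gamma$ and $\|\Xi\|\le2\rho/\sqrt d$.

The proxy of $X$ is the image of $\Sigma$ under $G\mapsto GV$. Write it as $\sum_i{\rm vec}(X_i){\rm vec}(X_i)^\top$, where the $X_i$ are orthogonal and have nonincreasing norms. Define $Z_j$ in the same way. These matrices are known, and
$$\sum_iX_i^\top X_i\preceq\gamma^2I,\qquad\sum_jZ_jZ_j^\top\preceq\gamma^2I,\qquad \|X_i\|^2,\|Z_i\|^2\le\gamma^2\min\Big\{\frac ri,\frac1{B\lambda_{\min}(Q)}\Big\}.\tag{4}$$
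The first two bounds follow from the definition of $B$. The third follows by taking traces and by comparison with $\|\Sigma\|_{\rm op}$.

The term $XMZ$ becomes smaller once we regress out a few more directions.

**Lemma 3.2.** *For every integer $\ell\ge1$, one can compute a subspace $\mathcal E$ of dimension at most $\ell^2$ and matrices $J_{ij}$ such that $X_iMZ_j-J_{ij}\in\mathcal E$ and*
$$\sup_{\|A\|_{\rm op}\le1}\sum_{i,j}\langle A,J_{ij}\rangle^2\le\nu_\ell^2:=8\beta^2\min\Big\{\frac1\ell,\frac d{r\ell^2}\Big\}.$$

Regression in a misspecified $p$-dimensional model can amplify the worst-case error by $\sqrt p$ (Lattimore et al., 2020). It does not amplify the average squared error. Algorithm 1 therefore uses a second pair to identify half of the arms that are well estimated, and repeats on the other half.

**Algorithm 1: RAV (Regress And Verify).** Input: a finite $\mathcal U\subseteq\mathcal A$, $m\ge180d^2$ and $\ell\ge1$. While $\mathcal U\neq\emptyset$:

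1. Draw a pair $(\hat L,\hat N)$, and set $\mathcal W=\mathcal T+\mathcal E$.
2. Round the uniform distribution on $\mathcal U$ to $A_1,\dots,A_m$. Pull these arms and observe $y_1,\dots,y_m$. For $A\in\mathcal U$, let $w(A)$ be the shortest vector such that $D_A:=A-\sum_sw_s(A)A_s$ is orthogonal to $\mathcal W$.
3. Draw a second pair $(\hat L',\hat N')$. Put $\hat X=\hat L-\hat L'$ and $\hat Z=\hat N-\hat N'$, and compute
$$\begin{aligned}v(A)={}&\sum_i\langle D_A,X_iM\hat Z\rangle^2+\sum_j\langle D_A,\hat XMZ_j\rangle^2+\sum_{i,j}\langle D_A,X_iMZ_j\rangle^2\\&+\sigma^2\|w(A)\|^2+\rho^2\|D_A\|^2/d.\end{aligned}$$
4. Remove from $\mathcal U$ the $\lceil|\mathcal U|/2\rceil$ arms with smallest $v(A)$. For each of them, output $\hat f(A)=\sum_sw_s(A)y_s+\langle D_A,\hat XM\hat Z\rangle$.

**Theorem 3.3.** *RAV makes at most $1+\log_2K$ iterations, each with $4n$ pilot pulls and $m$ pulls from $\mathcal U$. With probability at least $1-\delta$, every call completed by time $T$ satisfies, on its whole input set,*
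$$|\hat f-f|\le C\iota^{3/2}\Big(\nu_\ell+\rho+\sigma\sqrt{(rd+\ell^2)/m}\Big).$$

Halving is too expensive for very large arm sets, so we replace it by a second regression. Define
$$\kappa(Q)=\min\Big\{\sqrt{rd},\ \frac d{B(Q)\lambda_{\min}(Q)}\Big\}\ge1.$$
Take $\ell=\lfloor\sqrt{rd}\rfloor$ if the first term attains the minimum, and $\ell=0$ otherwise. The superscript $\circ$ denotes orthogonal projection onto ${\rm span}\{X_i\}_{i\le\ell}$ for left factors and onto ${\rm span}\{Z_j\}_{j\le\ell}$ for right factors. The superscript $\perp$ denotes the complementary projection.

**Algorithm 2: RAC (Regress And Correct).** Input: $\mathcal U\subseteq\mathcal A$ and $m\ge180d^2$. Put $\mu=5+R\sqrt{dB}/\beta$ and $m'=\lceil m/(rd)\rceil$.

1. Draw a pair $(\hat L,\hat N)$, and set $\mathcal W=\mathcal T+{\rm span}\{X_iMZ_j\}_{i,j\le\ell}$. Let $P_{\mathcal W}$ be the orthogonal projection onto $\mathcal W$.
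2. Apply Lemma 2.2 on $\mathcal U$ to $\phi(A)=(\mu P_{\mathcal W}A,\,A/\sqrt d)$ with $b=1$. Pull each selected arm $A_s$ exactly $m'$ times, with average reward $\bar y_s$. Put $D_A=A-\sum_sw_s(A)A_s$.
3. Draw a second pair. Put $\hat X=(\hat L-\hat L')^\perp$, $\hat Z=(\hat N-\hat N')^\perp$ and $\hat f_1(A)=\sum_sw_s(A)\bar y_s+\langle D_A,\hat XM\hat Z\rangle$.
4. Apply Lemma 2.2 on $\mathcal U$ with $b=2$ to
$$\psi_1(A)=\tfrac{\lambda}{\sqrt r\gamma}\big((D_A\hat Z^\top M^\top)^\circ,\ (M^\top\hat X^\top D_A)^\circ\big),\qquad\psi_2(A)=\big(w(A),\ \mu P_{\mathcal W}D_A,\ D_A/\sqrt d\big).$$
This gives arms $A'_s$ and weights $w'(A)$. Pull each $A'_s$ exactly $m'$ times, with average reward $\bar y_s'$.
5. Output $\hat f(A)=\hat f_1(A)+\sum_sw'_s(A)\big(\bar y'_s-\hat f_1(A'_s)\big)$.

**Theorem 3.4.** *With probability at least $1-\delta$, every call of RAC uses at most $4n$ pilot pulls and $\tilde O(m)$ pulls from $\mathcal U$, and every call completed by time $T$ satisfies*
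$$\sup_{\mathcal U}|\hat f-f|=\tilde O\big(\beta\sqrt{\kappa(Q)}+\rho+\sigma rd/\sqrt m\big).$$
*Nothing here depends on $K$.*

**Comparison with earlier estimators.** LowPopArt estimates all rewards to accuracy $\tilde O(\sigma r\sqrt{B/n})$, without Assumption 3. With that assumption, $B$ enters our bounds only through terms of order $1/n$ and $n^{-3/2}$.

Regression on an estimated tangent space comes from Jun et al. (2019). Jedra et al. (2024) treat the remainder as misspecification. Using separate samples for the two factors of a bias term is the cross-fitting idea of semiparametric statistics (Newey and Robins, 2018). What we add is the compression in Lemma 3.2 and the two ways of controlling the amplification of the remainder.

## 4 Low-rank bandit algorithms

We insert the estimators into standard phased elimination.

**Algorithm 3: RAV-PE and RAC-PE.** Run the warm-up and set $\mathcal A_0=\mathcal A$. In phase $j=0,1,\dots$:

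1. Call the estimator on $\mathcal A_j$ with $m_j=180d^22^j$. If necessary, pad the phase to $m_j$ pulls with arms from $\mathcal A_j$.
2. Let $\varepsilon_j$ be the estimator's error bound, and set $\mathcal A_{j+1}=\{A\in\mathcal A_j:\hat f(A)\ge\sup_{\mathcal A_j}\hat f-2\varepsilon_j\}$.

Appendix B gives the values of $n$ and $\ell$. When $\Psi=d$, RAV-PE uses ordinary least squares in place of RAV. Both regret bounds contain the lower-order term
$$L_T=Rd^2+\frac{\sigma^2\Lambda}\lambda+\Big(\frac{\sigma^2\Lambda}{\lambda}\Big)^{1/5}\big(\sigma^2\sqrt{rd}\,\Lambda T\big)^{2/5}.$$

**Theorem 4.1 (Main upper bound).** *Suppose Assumptions 1–3 hold and $\mathcal A$ has $K$ arms. Define $\Lambda$ and $\Psi$ by (2) with $B=B_{\min}(\mathcal A)$. RAV-PE runs in time polynomial in $K,d,T$. With probability at least $1-\delta$,*
$${\rm Reg}(T)=\tilde O\Big(\sigma\big(\sqrt{rd}+\Psi\big)\sqrt T+L_T\Big),$$
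*where $\tilde O$ also hides powers of $\log K$.*

**Theorem 4.2 (Arm sets of any size).** *Suppose Assumptions 1–3 hold. Let $\pi$ be any design with $Q=Q(\pi)$ invertible, and let $\Lambda=RB(Q)/\lambda$. With probability at least $1-\delta$, RAC-PE satisfies*
$${\rm Reg}(T)=\tilde O\Big(\sigma rd\sqrt T+\sigma\kappa(Q)^{1/4}\sqrt{r\Lambda T}+L_T\Big).$$
*For finite $\mathcal A$, it runs in time polynomial in $K,d,T$.*

**Remark 1.** In the setting of (1), we may take $R=S_*$ and $r\le S_*/\lambda$. With the $B$-optimal design, both $rd$ and $\sqrt{r\Lambda}$ are then at most $\sqrt{B_{\min}}S_*/\lambda$. Hence the leading term of Theorem 4.2 improves (1) by a factor of at least $(d/r)^{1/8}$ on every arm set. Whenever (1) is below the trivial bound $S_*T$, the last two terms of $L_T$ are at most $d^{-1/10}$ times (1).

**Remark 2.** If $Q$ is a multiple of the identity, then $\kappa(Q)=1$ and the factor $d^{1/4}$ disappears. This covers the optimal designs for the operator norm ball and the Frobenius norm ball. More generally, $\kappa(Q)^{1/2}B(Q)\le d/\lambda_{\min}(Q)$. If some design has $\lambda_{\min}(Q)\asymp1/d$ and $R=O(r\lambda)$, the leading term is therefore $\tilde O(\sigma rd\sqrt T)$.

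## 5 Lower bound

**Theorem 5.1.** *Let $2\le r\le d/100$, $B\ge256d^2$, $R\ge4r\lambda$ and $\sigma>0$, and define $\Psi$ by (2). There is a set $\mathcal A\subset\mathbb R^{d\times d}$ of at most $3d^2$ arms that satisfies Assumption 1, has $B_{\min}(\mathcal A)\le B$, and has the following property.*

*For every $T\ge T_0$ and every algorithm, some $\Theta^*$ has rank at most $r$, has nuclear norm at most $R$, satisfies Assumption 3, and gives*
$$\mathbb E\,{\rm Reg}(T)\ge c\,e^{-C\sqrt{\log d}}\,\sigma\Psi\sqrt T$$
*under $N(0,\sigma^2)$ noise. The threshold $T_0$ is polynomial in $d$, $B$, $\sigma/\lambda$ and $\lambda/\sigma$.*

In this range $\Psi\ge\sqrt{rd}$, and $L_T\le\sigma\Psi\sqrt T$ beyond a polynomial horizon. Theorems 4.1 and 5.1 therefore determine the minimax regret over polynomial-size arm sets with $B_{\min}\le B$, up to logarithms and $e^{O(\sqrt{\log d})}$.

The conditions on $B$ and $R$ are mild. We always have $B_{\min}\ge d^2$, and a matrix of rank $r$ satisfying Assumption 3 has nuclear norm at least $r\lambda$.

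The construction (Appendix C) has three ingredients.

- **Induced matchings.** The graph of Ruzsa and Szemerédi (1978) gives about $\Psi^2$ low-regret arms. Exactly one has a raised mean, although the perturbation of the singular vectors is spread over many coordinates.
- **Random signs.** The perturbation has mean zero, so linear measurements can detect it only through its energy. We quantify this with the mixture method of Ingster and Suslina (2003).
- **Confounding.** A nuisance parameter, placed using the theorem of Kashin (1977), prevents the learner from focusing those measurements on a few coordinates.

**Comparison with prior work.** The split into cheap and costly informative arms follows Hao et al. (2020) and Jang et al. (2024). The lower bounds of Lu et al. (2021) and Jang et al. (2024) use infinitely many arms and singular values that vanish as $T$ grows. They do not apply at fixed $\lambda$ or with polynomially many arms.

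## 6 Conclusion

With polynomially many arms and constant rank and conditioning, the optimal regret scales as $B_{\min}^{2/5}\sqrt T$ until it reaches the linear bandit rate $d\sqrt T$. In the worst case over such arm sets, low rank thus gives a polynomial saving exactly when $B_{\min}$ is polynomially smaller than $d^{5/2}$.

We do not claim that Theorem 4.2 is optimal for exponentially many arms. We also do not settle whether the $T^{2/3}$ bound of Jang et al. (2024), which does not need Assumption 3, is tight.

# Appendix

## A Proofs for Sections 2 and 3

We repeatedly use the following fact. Suppose $X$ is subgaussian with proxy $\sum_i{\rm vec}(X_i){\rm vec}(X_i)^\top$, and $\Phi$ is a fixed linear map into $\mathbb R^k$. A union bound over coordinates gives
$$\|\Phi X\|^2\le2\iota\sum_i\|\Phi X_i\|^2\quad\text{with probability at least }1-2ke^{-\iota}.\tag{5}$$

### A.1 Proof of Lemma 2.2

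Start with $F=4b^2I$. While some arm has $\phi(A)^\top F^{-1}\phi(A)>1$, select it and add $\phi(A)\phi(A)^\top$ to $F$. Each step at least doubles $\det F$.

Apply Fischer's inequality to the two diagonal blocks of $F$, and bound each block through its trace. After $N$ steps,
$$N\log2\le\log\det(F/4b^2)\le p\log\Big(1+\frac{Na^2}{4pb^2}\Big)+\frac N4.$$
Hence $N=O(p\log(2+a/b))$. If $p=0$, then $N=0$.

Put $w_s(A)=\phi(A_s)^\top F^{-1}\phi(A)$. The residual is $4b^2F^{-1}\phi(A)$. The left side of the claim therefore equals $4b^2\phi(A)^\top F^{-1}\phi(A)$, which is at most $4b^2$ at termination. ∎

### A.2 Proof of Lemma 3.1

We have $Y-\Theta^*=\sum_s\eta_sG_s$ for fixed matrices $G_s$. The matrix $\sum_s{\rm vec}(G_s){\rm vec}(G_s)^\top$ is the inverse design matrix, so it is at most $2Q^{-1}/n$. This gives the proxy. By monotonicity of $B$,
$$v:=\sigma^2\max\Big\{\Big\|\sum_sG_sG_s^\top\Big\|_{\rm op},\Big\|\sum_sG_s^\top G_s\Big\|_{\rm op}\Big\}\le2\sigma^2B/n.$$

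The matrix series inequality of Tropp (2012, Theorem 1.5) states that $\mathbb P(\|\sum_s\eta_sG_s\|_{\rm op}\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$. It is stated for Gaussian or Rademacher coefficients. Its proof uses only $\mathbb Ee^{\eta H}\preceq e^{\sigma^2H^2/2}$ for symmetric $H$, which holds for subgaussian $\eta$ by diagonalizing $H$. Take $t=\gamma$. ∎

### A.3 Proof of Lemma 3.2

We give two constructions and use the better one.

*First construction.* Let $\mathcal E={\rm span}\{X_iMZ_j\}_{i,j\le\ell}$. Set $J_{ij}=0$ if $i,j\le\ell$, and $J_{ij}=X_iMZ_j$ otherwise. By orthogonality of the $Z_j$ and (4),
$$\sum_i\sum_{j>\ell}\langle(X_iM)^\top A,Z_j\rangle^2\le\frac{r\gamma^2}\ell\sum_i\|X_iM\|^2\le\frac{4\beta^2}\ell.$$
The terms with $i>\ell$ satisfy the same bound.

*Second construction.* Let $\Gamma=\sum_{i,j}{\rm vec}(X_iMZ_j){\rm vec}(X_iMZ_j)^\top$. By (4),
$${\rm tr}\,\Gamma={\rm tr}\Big(M^\top\Big(\sum_iX_i^\top X_i\Big)M\sum_jZ_jZ_j^\top\Big)\le\gamma^4\|M\|^2\le4\beta^2/r.$$
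Let $\mathcal E$ be spanned by the top $\ell^2$ eigenvectors of $\Gamma$, or by all of them if there are fewer. Let $J_{ij}$ be the projection of $X_iMZ_j$ onto $\mathcal E^\perp$. Then
$$\sum_{i,j}\langle A,J_{ij}\rangle^2\le\|A\|^2\,\frac{{\rm tr}\,\Gamma}{\ell^2}\le\frac{4d\beta^2}{r\ell^2}.\qquad∎$$

### A.4 Proof of Theorem 3.3

Consider one iteration. Let $(X,Z)$ and $(X',Z')$ be the errors of its two pairs, so that $X=\hat X+X'$ and $Z=\hat Z+Z'$. The weights exist because the rounded arms span the same space as $\mathcal U$.

**Step 1: $v(A)$ controls the error.** By (3) and $D_A\perp\mathcal W$,
$$f(A)-\hat f(A)=\langle D_A,\ X'M\hat Z+\hat XMZ'+X'MZ'+\Xi\rangle-\sum_sw_s(A)\eta_s.$$
Condition on the history before the second pair. This fixes $D_A$, $X$ and $Z$. Then $X'$ is independent of $(\hat Z,Z')$, and $Z'$ is independent of $\hat X$. We bound the five terms as follows.

- By (5), each of the first two is at most $\sqrt{2\iota v(A)}$ in absolute value.
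- Applying (5) first to $X'$ and then to $Z'$ bounds the third by $2\iota\sqrt{v(A)}$.
- The fourth is at most $\|D_A\|\|\Xi\|\le2\sqrt{v(A)}$.
- The weights do not depend on $\eta_1,\dots,\eta_m$, so the last is at most $\sqrt{2\iota v(A)}$.

Thus
$$|f(A)-\hat f(A)|\le9\iota\sqrt{v(A)}.\tag{6}$$

**Step 2: $v$ is small on average.** Write ${\rm avg}$ for the average over $A\in\mathcal U$, and let $SJ=(\langle A_s,J\rangle)_{s\le m}$. Rounding gives ${\rm avg}\langle A,J\rangle^2\le\frac2m\|SJ\|^2$ for all $J$.

By minimality, $w(A)\in S\mathcal W$. It satisfies $w(A)^\top SJ'=\langle A,J'\rangle$ for all $J'\in\mathcal W$. Summing over an orthonormal basis of $S\mathcal W$ gives
$${\rm avg}\|w(A)\|^2\le2\dim\mathcal W/m\le2(2rd+\ell^2)/m.$$

Given any $J$, choose $J'\in\mathcal W$ so that $SJ'$ is the orthogonal projection of $SJ$ onto $S\mathcal W$. Then $\langle D_A,J\rangle=\langle A,J-J'\rangle$. Therefore
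$${\rm avg}\langle D_A,J\rangle^2\le\frac2m\|S(J-J')\|^2\le\frac2m\sum_s\langle A_s,J\rangle^2.\tag{7}$$
This inequality is deterministic and holds for all $J$ simultaneously.

Summing (7) over an orthonormal basis of matrices gives ${\rm avg}\|D_A\|^2\le2d$. Since $D_A\perp\mathcal E$, summing (7) over the $J_{ij}$ bounds the average of the third sum in $v$ by $2\nu_\ell^2$.

For the first sum, expand $\hat Z=\sum_jz_jZ_j$. Then $X_iM\hat Z\equiv\sum_jz_jJ_{ij}$ modulo $\mathcal E$. For each arm $A\in\mathcal A$, the linear map
$$\Phi_A\hat Z=\Big(\sum_jz_j\langle A,J_{ij}\rangle\Big)_i$$
is fixed after the warm-up. Given the history before the iteration, $\hat Z=Z-Z'$ is subgaussian with twice the proxy of $Z$. By (5) and Lemma 3.2, $\|\Phi_A\hat Z\|^2\le4\iota\nu_\ell^2$ for all $K$ arms. By (7), the first sum in $v$ has average at most $8\iota\nu_\ell^2$. The second sum is symmetric. Altogether,
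$${\rm avg}\,v\le18\iota\nu_\ell^2+2\sigma^2(2rd+\ell^2)/m+2\rho^2.$$

**Step 3: conclusion.** Each removed arm has $v(A)\le2\,{\rm avg}\,v$, so (6) gives the claimed error. One iteration fails with probability $O(d^2Ke^{-\iota})$, including the events of Lemma 3.1. There are at most $T$ iterations in total, so a union bound finishes the proof. ∎

### A.5 Proof of Theorem 3.4

With the same notation for the errors, $X^\circ+\hat X=X-X'^\perp$ and $Z^\circ+\hat Z=Z-Z'^\perp$. Hence
$$XMZ=X^\circ MZ^\circ+\hat XM\hat Z+(X^\circ M\hat Z+\hat XMZ^\circ)+J,$$
where
$$J=X'^\perp MZ+(X-X'^\perp)MZ'^\perp.$$
The inequality $\|C_1MC_2\|_*\le\|C_1\|\|M\|_{\rm op}\|C_2\|$ gives $\|J\|_*\le6\beta$.

Let $H'=H+X^\circ MZ^\circ\in\mathcal W$. Assumption 2 gives $\|\Theta^*\|^2\le R^2/\lambda_{\min}(Q)\le R^2dB$. By (3), $\|H'\|\le R\sqrt{dB}+5\beta=\mu\beta$.

**Step 1: a linear model for the first-stage error.** Let $\bar\eta_s=\bar y_s-f(A_s)$. By (3) and the expansion above,
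$$f(A)-\hat f_1(A)=\langle\psi_1(A),\theta_1\rangle+\langle\psi_2(A),\theta_2\rangle+\langle A,J\rangle,\tag{8}$$
where
$$\theta_1=\tfrac{\sqrt r\gamma}\lambda(X^\circ,Z^\circ),\qquad\theta_2=\Big(-(\langle A_s,J\rangle+\bar\eta_s)_{s\le N},\ H'/\mu,\ \sqrt d\,\Xi\Big).$$
The first use of Lemma 2.2 has $p\le3rd$. It gives $N=\tilde O(rd)$, $\|\psi_2\|\le2$ and $\|D_A\|\le2\sqrt d$. Thus $\psi_1$ has norm at most $12\sqrt d$ and lies in a space of dimension at most $2\ell$. The second use of the lemma selects $N'=\tilde O(\ell)$ arms. This proves the bound on the number of pulls.

**Step 2: the parameters are small.** We have $\|\theta_1\|\le2\beta$, and $|\bar\eta_s|\le\sigma\sqrt{2\iota/m'}$ with high probability.

Let $\omega$ be the largest value of $\|X_i\|^2$ or $\|Z_i\|^2$ with $i>\ell$, or zero if there is none. By (4) and the choice of $\ell$, we have $d\omega\le\kappa\gamma^2$ and $\ell\le\kappa$, where $\kappa=\kappa(Q)$.

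The arms $A_s$ are selected before the second pair is drawn. Apply (5) to $X'$ in the first term of $J$. Apply it to $Z'$, conditionally on $X'$, in the second. This gives
$$|\langle A_s,J\rangle|\le\sqrt{2\iota\omega}\,\big(\|MZ\|+\|(X-X'^\perp)M\|\big)\le6\beta\sqrt{2\iota\kappa/(rd)}.$$
Since $N=\tilde O(rd)$, we obtain $\|(\theta_1,\theta_2)\|=\tilde O(\beta\sqrt\kappa+\rho+\sigma rd/\sqrt m)$.

**Step 3: the correction.** Let $g=f-\hat f_1$ and $\bar\eta'_s=\bar y'_s-f(A'_s)$. Then
$$f(A)-\hat f(A)=g(A)-\sum_sw_s'(A)\big(g(A'_s)+\bar\eta'_s\big).$$
By (8) and Lemma 2.2, its absolute value is at most
$$4\|(\theta_1,\theta_2)\|+(1+\sqrt{N'})\|J\|_*+\sigma\sqrt{2\iota N'/m'}.$$
This has the claimed order. The random events concern only the pilots and the arms actually pulled, so their total failure probability is $O(dTe^{-\iota})$. ∎

## B Proofs of Theorems 4.1 and 4.2

Both estimators have error $\tilde O(\varepsilon_*+\sigma\sqrt{q/m})$, where
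$$\varepsilon_*=\frac{a\sigma^2B}{\lambda n}+\frac{\sqrt{rd}}{\lambda^2}\Big(\frac{\sigma^2B}n\Big)^{3/2}.$$
For RAV, $q=rd+\ell^2$ and $a=\min\{r/\sqrt\ell,\sqrt{rd}/\ell\}$. For RAC, $q=(rd)^2$ and $a=r\sqrt{\kappa(Q)}$.

Suppose all error bounds hold. Then an optimal arm is never eliminated, and every arm in $\mathcal A_{j+1}$ has gap at most $4\varepsilon_j$. There are $O(\log T)$ phases. Each phase $j\ge1$ that starts has $m_j\le2T$.

The pilots and phase $0$ cost $\tilde O(Rn)$ in total. The other pulls of phase $j$ cost $\tilde O(m_j\varepsilon_{j-1})$. Summing,
$${\rm Reg}(T)=\tilde O\big(Rn+T\varepsilon_*+\sigma\sqrt{qT}\big).$$
Choose $n$ to be the ceiling of
$$\max\Big\{180d^2,\ \frac{400\iota\sigma^2B}{\lambda^2},\ \sigma\sqrt{\frac{aBT}{R\lambda}},\ (rd)^{1/5}(\sigma^2B)^{3/5}\Big(\frac T{R\lambda^2}\Big)^{2/5}\Big\}.$$
If $n\ge T$, arbitrary play already has regret at most $2Rn$. In all cases $T\varepsilon_*\le2Rn$, so
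$${\rm Reg}(T)=\tilde O\big(\sigma\sqrt{qT}+\sigma\sqrt{a\Lambda T}+L_T\big).$$
For RAC, this is Theorem 4.2.

For Theorem 4.1, use a design with $B(Q)\le2B_{\min}$. If $\Psi<d$, take $\ell=\lceil\Psi\rceil$. Either $r\Lambda=\Psi^{5/2}$ or $\sqrt{rd}\Lambda=\Psi^3$. In both cases $a\Lambda=O(\Psi^2)$, which gives the claim.

If $\Psi=d$, use no pilots, and apply least squares to a rounded G-optimal design on $\mathcal A_j$. By the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1), this design has $\langle A,Q^{+}A\rangle\le d^2$ for all active arms. The error is then $O(\sigma d\sqrt{\iota/m})$, and the same summation gives $\tilde O(\sigma d\sqrt T+Rd^2)$.

For finite arm sets, the algorithms use only convex design optimization, rounding, linear algebra and scans over the arms. ∎

## C Proof of the lower bound (Theorem 5.1)

The symbols $m,n,p,q,s,k$ are redefined in this appendix.

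### C.1 The construction

**Parameters.** Put
$$m=\lfloor\Psi/10\rfloor,\qquad s=\min\{r-1,\lfloor d/(10m)\rfloor\},\qquad k=\lfloor(r-1)/s\rfloor,\qquad q=12mk.$$
The hypotheses give $20\le m\le d/10$ and $s\ge\min\{r/2,d/(20m)\}$. They also give $r/(4s)\le k\le m$. Since $m\le\Psi$, we have $r\Lambda\ge m^{5/2}$ and $\sqrt{rd}\Lambda\ge m^3$. Hence
$$\Lambda s\sqrt k\ge c\Lambda\min\{r,\sqrt{rd/m}\}\ge cm^{5/2}.\tag{9}$$
Let $\alpha=125m/(s\sqrt B)$, which is less than $1$.

By Behrend (1946), there is a set $\mathcal S\subset[m]$ with no nontrivial three-term arithmetic progression and with size $p\ge c\,me^{-C\sqrt{\log m}}$. Discarding at most half of it, we may assume that $p$ is a power of two. Let $\mathcal H\subset\{\pm1\}^{\mathcal S}$ consist of the $p$ rows of a Hadamard matrix.

**Environments.** For $a_0\in\mathbb R$ and $F\in\mathbb R^{(k+9m)\times(k+3m)}$, let $[a_0,F]$ be the block diagonal matrix ${\rm diag}(a_0,F,\dots,F)$ with $s$ copies of $F$, padded with zeros to size $d\times d$. It fits because $1+(k+9m)s\le r+0.9d$.

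Let $u,v\in\mathbb R^{3m\times k}$ and $b\in\mathbb R^{6m\times k}$. Write $\xi=(u,v)\in\mathbb R^{q/2}$ and $z=(\xi,b)\in\mathbb R^q$. We also view $z$ as the $12m\times k$ matrix obtained by stacking $u,v,b$. Define
$$\Theta(z)=\left[\frac R2,\ \lambda\begin{pmatrix}I_k\\u\\b\end{pmatrix}\begin{pmatrix}I_k&v^\top\end{pmatrix}\right],\qquad F(z)=\begin{pmatrix}0&v^\top\\u&0\\b&0\end{pmatrix}.$$
The matrix $\Theta(z)$ has rank $1+ks\le r$ and satisfies Assumption 3. If $\|z\|\le1$, its nuclear norm is at most $R/2+2\lambda ks\le R$.

**An orthogonal matrix.** There is an orthogonal $q\times q$ matrix $O=(O_1\ O_2)$, with two blocks of $q/2$ columns, such that:

- (i) $\|w\|_1\ge c_0\sqrt q\|w\|$ for all $w$ in the range of $O_1$, where $c_0>0$ is universal;
- (ii) each row $o_j$, viewed as a $12m\times k$ matrix, has operator norm at most $6/\sqrt k$.

To see this, take $O$ Haar distributed. Property (i) holds with probability at least $1/2$ by Kashin's theorem (Kashin, 1977; Szarek, 1978). For (ii), use $1/4$-nets of the two unit spheres and the bound $\mathbb P(|\langle o_j,y\rangle|>t)\le2e^{-qt^2/2}$ for unit $y$. With $t=3/\sqrt k$, the failure probability is at most $2q\,9^{13m}e^{-54m}<1/2$.

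**Action space.** There are three kinds of arms.

- *Matching arms.* For $x\in[m]$ and $h\in\mathcal H$, take $[1,C_{x,h}]$. The matrix $C_{x,h}$ has entry $h_a$ at position $(k+x+a,\,k+x+2a)$ for each $a\in\mathcal S$, and zeros elsewhere.
- *Probes.* For $j\in[q]$, take $[0,\frac{\sqrt k}6F(Do_j)]$, where $D={\rm diag}(\alpha I_{q/2},I_{q/2})$.
- *Fillers.* Take $\frac18(W-\mathcal PW)$, where $\mathcal P$ is the orthogonal projection onto $\{[0,F(z)]:z\in\mathbb R^q\}$. Here $W$ ranges over the products of a cyclic shift matrix and ${\rm diag}(h')$. The vector $h'$ ranges over the rows of a Hadamard matrix of order $2^{\lceil\log_2d\rceil}$, truncated to length $d$.

There are at most $mp+q+2d^2\le3d^2$ arms. Matching arms are signed partial permutation matrices, so they have operator norm $1$. Probes have operator norm at most $1$ by (ii).

The map $\mathcal P$ averages $s$ diagonal blocks and then keeps two submatrices with disjoint rows and columns. It is therefore a contraction in operator norm, and fillers have operator norm at most $1/4$.

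**Claim 1.** $B_{\min}(\mathcal A)\le B$.

*Proof.* A uniformly chosen $W$ has second moment $I/d$. Put half of the mass on the resulting filler and half uniformly on the probes. Then
$$Q\succeq\frac{I-\mathcal P}{128d}+\frac{s\alpha^2}{864m}\mathcal P,\qquad\text{so}\qquad Q^{-1}\preceq128d\,I+\frac{864m}{s\alpha^2}\mathcal P.$$
A Gaussian matrix with covariance $\mathcal P$ is $[0,F(g)]/\sqrt s$, with $g$ standard normal. Each row and column of $F(g)$ has at most $9m$ nonzero entries. Hence
$$B(Q)\le128d^2+\frac{864m}{s\alpha^2}\cdot\frac{9m}s\le\frac B2+\frac B2.\qquad∎$$

**Mean rewards.** Write $u_i,v_i$ for the rows of $u,v$. Under $\Theta(z)$:

- matching arm $(x,h)$ has mean $R/2+s\lambda\sum_{a\in\mathcal S}h_a\langle u_{x+a},v_{x+2a}\rangle$;
- probe $j$ has mean $\frac{s\lambda\sqrt k}6(\alpha O_1\xi+O_2b)_j$;
- the mean of a filler differs from its value at $z=0$ by at most $s\lambda\|z\|^2$, because fillers are orthogonal to the part of $\Theta(z)$ that is linear in $z$.

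If $\|z\|\le1$, every probe and filler has mean at most $R/4$.

**Priors.** Put
$$\Delta=\frac\sigma{10}\sqrt{\frac{mp}T},\qquad\tau^2=\frac\Delta{s\lambda kp},\qquad\sigma_1=\frac{6\sigma}{s\lambda\sqrt k},\qquad\varphi=\frac{2\alpha^2n}{c_0^2q\sigma_1^2}\asymp\frac{mn\lambda^2}{B\sigma^2}.$$
Here $n$ is the largest integer for which $\varphi\tau^2\sqrt{kp}\le1/10$. For $T\ge T_0$, by (9),
$$n\asymp\frac{\sigma Bs\sqrt{kT}}{\lambda m^{3/2}},\qquad Rn\ge c\sigma m\sqrt T.\tag{10}$$

Let $b\sim N(0,(\sigma_1^2q/n)I)$. For $i=(x,h)$, define a prior $\mu_i$ on $\xi$, independent of $b$, as follows. Draw independent uniform $\epsilon_a\in\{\pm1\}^k$ for $a\in\mathcal S$. Set $u_{x+a}=\tau\epsilon_a$ and $v_{x+2a}=\tau h_a\epsilon_a$, and set all other rows to zero.

**Claim 2.** *Under $\mu_i$, matching arm $i$ has mean $R/2+\Delta$. Every other matching arm has mean exactly $R/2$.*

*Proof.* The term $a'$ in the mean of arm $(x',h')$ can be nonzero only if $x'+a'=x+a$ and $x'+2a'=x+2a''$ for some $a,a''\in\mathcal S$. Subtracting gives $a+a'=2a''$. Hence $a=a'=a''$ and $x'=x$. When $x'=x$, the mean is $R/2+s\lambda k\tau^2\langle h,h'\rangle$. The claim follows from orthogonality of the Hadamard rows. ∎

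### C.2 Proof of Theorem 5.1

Fix an algorithm. Stop it at time $T$, or just before its $(n+1)$-st pull of a probe or filler, whichever comes first. Let $N_i$ count the pulls of matching arm $i$ in the stopped run.

We compare four laws of the stopped transcript. In all four, $b$ has its Gaussian prior.

- Under $\mathbb P_0$, matching arms have mean $R/2$, probes respond to $(0,b)$, and fillers have their means at $z=0$.
- $\mathbb P_1$ is $\mathbb P_0$ with the mean of arm $i$ raised by $\Delta$.
- $\mathbb P_2$ is $\mathbb P_1$ with probes responding to $(\xi,b)$, where $\xi\sim\mu_i$.
- $\mathbb P_3$ is $\mathbb P_2$ with fillers having their true means.

By Claim 2, $\mathbb P_3$ is the law under $\Theta(z)$ with $z$ drawn from the prior.

**Step 1: some matching arm is rarely pulled.** Choose $i$ with $\mathbb E_0N_i\le T/(mp)$. Then $\mathbb P_0(N_i\le T/2)\ge0.9$. The chain rule gives
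$${\rm KL}(\mathbb P_0,\mathbb P_1)\le\frac{\Delta^2}{2\sigma^2}\,\mathbb E_0N_i\le\frac1{200}.$$
By Pinsker's inequality, ${\rm TV}(\mathbb P_0,\mathbb P_1)\le0.05$.

**Step 2: probes cannot be focused.** Fix a transcript. Let $S$ be the matrix with one row $e_j^\top$ for each pull of probe $j$. It has at most $n$ rows. Divide the probe rewards by $s\lambda\sqrt k/6$, so that their noise variance is $\sigma_1^2$.

In the models defining $\mathbb P_1$ and $\mathbb P_2$, only the probe factors of the transcript density depend on $(\xi,b)$. After integrating out $b$, their product is the Gaussian density with mean $\alpha SO_1\xi$ and covariance
$$\Omega=\sigma_1^2\Big(I+\frac qnSO_2O_2^\top S^\top\Big).$$
The likelihood ratio of $\xi$ against $0$ is therefore $\exp(\langle\xi,\zeta\rangle-\frac12\xi^\top\mathcal I\xi)$. Here $\zeta$ and $\mathcal I=\alpha^2O_1^\top S^\top\Omega^{-1}SO_1$ are functions of the transcript.

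We claim that $\mathcal I\preceq\varphi I$ for every transcript. For any $y$, put $w=S^\top y$. Then $\|w\|_1\le\sqrt n\|y\|$. Since $O_1O_1^\top w=w-O_2O_2^\top w$, property (i) gives
$$c_0\sqrt q\,\|O_1^\top w\|\le\|w\|_1+\sqrt q\,\|O_2^\top w\|.$$
It follows that
$$y^\top\Omega y\ge\frac{\sigma_1^2}n\big(\|w\|_1^2+q\|O_2^\top w\|^2\big)\ge\frac{\alpha^2}\varphi\|O_1^\top w\|^2.$$
Consequently,
$$\xi^\top\mathcal I\xi=\sup_y\big\{2\alpha\langle O_1^\top S^\top y,\xi\rangle-y^\top\Omega y\big\}\le\varphi\|\xi\|^2.$$

**Step 3: probes do not detect the random signs.** Append to the transcript an observation $\zeta'\sim N((\varphi I-\mathcal I)\xi,\ \varphi I-\mathcal I)$. This can only increase total variation distance. A similar completion of a Gaussian information budget appears in differential privacy (Smith and Thakurta, 2022).

The likelihood ratio becomes $L_\xi=\exp(\langle\xi,\zeta+\zeta'\rangle-\varphi\|\xi\|^2/2)$. It has mean one under the extended $\mathbb P_1$ for every $\xi$, and it satisfies $L_\xi L_{\xi'}=L_{\xi+\xi'}e^{\varphi\langle\xi,\xi'\rangle}$. For independent $\xi,\xi'\sim\mu_i$, the extended laws therefore satisfy
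$$1+\chi^2(\mathbb P_2,\mathbb P_1)=\mathbb Ee^{\varphi\langle\xi,\xi'\rangle}=\cosh(2\varphi\tau^2)^{kp}\le e^{2kp\varphi^2\tau^4}\le e^{0.02}.$$
Hence ${\rm TV}(\mathbb P_1,\mathbb P_2)\le\frac12\sqrt{e^{0.02}-1}<0.08$.

**Step 4: fillers reveal almost nothing.** With the other parameters fixed, (10) gives $n=\Theta(\sqrt T)$ and $\mathbb E\|z\|^4=O(1/T)$. By convexity and the chain rule,
$${\rm KL}(\mathbb P_2,\mathbb P_3)\le\frac{n(s\lambda)^2\,\mathbb E\|z\|^4}{2\sigma^2}=O(T^{-1/2}).$$
Also, $\mathbb P(\|z\|>1)=O(1/T)$. The hidden factors are polynomial in the parameters listed in the theorem.

Choose $T_0$ so that ${\rm TV}(\mathbb P_2,\mathbb P_3)\le0.1$, $\mathbb P(\|z\|>1)\le0.1$ and $\Delta\le R/4$ for all $T\ge T_0$.

**Step 5: concluding the lower bound.** By Steps 1–4, under the true prior the event $\{N_i\le T/2,\ \|z\|\le1\}$ has probability at least $0.9-0.05-0.08-0.2>1/2$. On this event there are two cases.

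- If the run was stopped early, it made $n$ pulls with gap at least $R/4$.
- Otherwise, it made at least $T/2$ pulls with gap at least $\Delta$.

So some $z$ with $\|z\|\le1$ has expected regret at least
$$\frac12\min\Big\{\frac{Rn}4,\frac{\Delta T}2\Big\}\ge c\sigma\sqrt{mpT}\ge c\,e^{-C\sqrt{\log d}}\,\sigma\Psi\sqrt T.$$
The first inequality uses (10) and $p\le m$. The second uses Behrend's bound and $m\ge\Psi/20$. The matrix $\Theta(z)$ meets all the conditions of the theorem. ∎
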